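\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Following the Leader Is Minimax Optimal in Every Stochastic Decision Problem, up to an Additive Entropy Term}
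\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stochastic decision problem consists of $K$ actions and an arbitrary set $\cX\subseteq[0,1]^K$ of loss vectors, sampled i.i.d.\ from an unknown law.
For $\cX=[0,1]^K$, Cesari and Colomboni \cite{cc2026} showed that the regret of a private softmax learner splits into a statistical price and an entropy price $\log K/\varepsilon$.
We show that such a split holds for every $\cX$, with or without privacy, and that the statistical price is governed by the minimax value of the problem itself.

First, after $n$ samples, every empirical leader has expected excess loss
\[
  O\left(R_n+\frac{\log K}{n}\right),
\]
where $R_n$ is the minimax excess loss on $\cX$.
No convexity, margin or variance condition is assumed.
Second, a single $\varepsilon$-differentially private algorithm, which knows neither $\cX$ nor $T$, has regret
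\[
  O\left(V_T\log\log T+\frac{\log K}{\varepsilon}\right)
\]
for $\varepsilon\le1$, where $V_T$ is the non-private minimax regret on $\cX$.
The factor $\log\log T$ disappears against any guarantee of the form $V_T\le aT^b\log^c(eT)$.
Moreover, $V_T\le\sqrt{DT}$ implies the gap-dependent bound $O(D/\dmin+\log K/\varepsilon)$.

For Lipschitz losses with $d$ parameters, $\log K$ can be replaced by $d$.
In particular, the worst-case sample complexity of empirical risk minimization in stochastic convex optimization is $\Theta(d/\alpha+1/\alpha^2)$, with no logarithmic gap.
\end{abstract}

\section{Introduction}

In stochastic decision-theoretic online learning (DTOL) \cite{freund1997}, a learner repeatedly picks one of $K$ actions and then sees a random vector of losses.
Answering a question of Hu and Mehta \cite{hu2024}, Cesari and Colomboni \cite{cc2026} proved that the optimal gap-dependent regret under pure differential privacy is of order
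\begin{equation}\label{eq:source}
  \frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}.
\end{equation}
They interpret the first term as the price of statistical uncertainty, and the second as the price of spending the initial entropy of a softmax distribution.

In \eqref{eq:source} the same number, $\log K$, measures both statistical difficulty and entropy, because all of $[0,1]^K$ is allowed.
In structured problems the two can be very different.
Suppose the actions form a fine net of the Euclidean unit ball in $\R^d$ and the losses are convex and Lipschitz.
Then $\log K$ is at least of order $d$, yet the minimax regret is $O(\sqrt T)$.
Concentration and a union bound give only $\sqrt{T\log K}$, and uniform convergence really is dimension-dependent in this example \cite{feldman2016}.
So the two prices are separate in general only if the entropy can be removed from the statistical term altogether.
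We therefore ask:
\begin{quote}
\emph{In an arbitrary stochastic decision problem, is following the leader as good as the best algorithm designed for that problem, up to an additive entropy term?}
\end{quote}
The question is nontrivial even without privacy.
Empirical leaders can fail on learnable problems \cite{ssss2010}, and the convex case alone was an open problem of Feldman \cite{feldman2016}, settled up to a logarithm by Carmon, Livni and Yehudayoff \cite{cly2024}.

We answer it affirmatively.
Since nothing is known about the best algorithm for an arbitrary problem, we compare both algorithms with a third quantity.
This is the \emph{optimism} $\omega_N$: the amount by which the smallest mean loss appears to decrease when the true means are moved halfway to the empirical means of $N$ samples.

The argument has two halves.
The first bounds the error of the leader by the optimism at a sample size $32$ times smaller.
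It rests on a softmax comparison inequality that has no remainder term, so that the only loss is the distance between softmax and maximum.
In the online setting these losses telescope across time scales, and the entropy is paid once.
The second half shows that optimism is a lower bound for every algorithm.
We perturb the loss distribution by a Dirichlet prior and show, through a coupling of gamma and Poisson variables, that a Bayesian learner keeps paying for the perturbation at every later time scale.

\paragraph{Contributions.}
For every set of loss vectors we prove three results.
\begin{itemize}[nosep]
\item Every approximate empirical leader is minimax optimal, up to a universal factor, its optimization error, and an additive $O(\log K/n)$ (Theorem~\ref{thm:leader}).
\item A private softmax leader inherits the non-private regret guarantees of the problem, at an additive cost $O(\log K/\varepsilon)$ that does not grow with the horizon (Theorem~\ref{thm:regret}). The upper bound in \eqref{eq:source} is a special case.
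\item Optimism bounds the minimax risk and the minimax regret from below (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds hold with a multiscale entropy in place of $\log K$, which extends them to continuous action sets (Corollary~\ref{cor:lip}).

\section{Related Work}

\paragraph{Private stochastic online learning.}
Hu, Huang, Mehta and Hegde \cite{hu2021} introduced a private leader that is recomputed on dyadic blocks, and proved the lower bound matching \eqref{eq:source}.
Wu and Wang \cite{wu2026} obtained a horizon-free upper bound with privacy term $\log^2K/\varepsilon$.
Cesari and Colomboni \cite{cc2026} reached \eqref{eq:source} by running the exponential mechanism \cite{mcsherry2007} on a random prefix of each block.
We take from them the idea of charging the whole privacy cost to a telescoping softmax entropy.
These papers treat the unrestricted cube.
Asi, Feldman, Koren and Talwar \cite{asi2023} reduce the stochastic online problem to the batch problem, at the cost of a factor $\log T$.
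For adversarial losses, see the recent papers \cite{few2026,li2026}.

\paragraph{Statistical and privacy costs in batch learning.}
Bassily, Feldman, Talwar and Thakurta \cite{bftt2019} showed that, for convex Lipschitz losses, the optimal private rate is the larger of the non-private rate and the private optimization error, up to logarithms.
For general bounded losses, Wang, Lei and Fienberg \cite{wlf2016} characterized private learnability through private empirical minimization, without optimal rates.

\paragraph{Empirical minimization without uniform convergence.}
Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss2010} exhibited learnable problems on which empirical minimization fails.
For convex Lipschitz losses in dimension $d$, Feldman \cite{feldman2016} showed that some empirical minimizers need $\Omega(d/\alpha+1/\alpha^2)$ samples to reach accuracy $\alpha$.
Carmon, Livni and Yehudayoff \cite{cly2024} proved the upper bound $O((d/\alpha)\log(1/\alpha)+1/\alpha^2)$.
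Their proof uses convexity through the nonnegativity of Bregman divergences.

\paragraph{Optimism.}
The downward bias of the empirical minimum is classical in stochastic programming \cite{mak1999}, and its sequential version equals the adversarial minimax regret \cite{abernethy2009}.
The closest precedent for Theorem~\ref{thm:lower} is the converse lemma of \cite{ssss2010}, which shows that this bias vanishes on learnable problems, with a polynomial loss in the rate.

\paragraph{This work.}
Several of our tools are borrowed.
Applying Lindeberg's replacement method to a softmax follows Chatterjee \cite{chatterjee2005}, and multiplicative stability of the Hessian is the generalized self-concordance of Bach \cite{bach2010}.
The resulting inequality is in the spirit of Talagrand's comparison of Bernoulli and Gaussian processes \cite{talagrand2014}.
The nested softmax is McFadden's nested logit model \cite{mcfadden1978}, used for chaining in online learning in \cite{cbl1999,gg2015}.
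To our knowledge, the comparison of the leader with the minimax value of an arbitrary problem is new, as are the telescoping across scales and the lower bound in Theorem~\ref{thm:lower}.

\section{Model}

A \emph{problem} is a nonempty set $\cX\subseteq[0,1]^K$, with $K\ge2$.
The loss vectors $X_1,X_2,\ldots$ are i.i.d.\ with an unknown law $P$ on $\cX$ and mean vector $\mu$.
In round $t$ the learner picks $I_t\in[K]$, using $X_1,\ldots,X_{t-1}$ and its own randomness, and then observes $X_t$.
With $\hmu_n=\frac1n\sum_{t\le n}X_t$, the true and empirical gaps are
\[
  \Delta_j=\mu_j-\min_i\mu_i,
  \qquad
  \hD_{n,j}=\hmu_{n,j}-\min_i\hmu_{n,i}.
\]
In the analysis we label the actions so that $\Delta_1=0$, and we put $\dmin=\min_{j\ne1}\Delta_j$, which may be zero.
The regret is $\Reg_T=\sum_{t\le T}\E[\Delta_{I_t}]$.

Our benchmarks are the \emph{minimax risk} and the \emph{minimax regret} of $\cX$:
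\[
  R_n=\inf_{A}\sup_P\E\bigl[\Delta_{A(X_1,\ldots,X_n)}\bigr],
  \qquad
  V_T=\inf_{\text{learners}}\sup_P\Reg_T .
\]
The infima are over all randomized procedures.
These need not be private and may be tailored to $\cX$, $n$ and $T$.
The suprema are over finitely supported laws on $\cX$; allowing all laws could only increase the benchmarks.
Our upper bounds hold for all laws on $\cX$.

\begin{definition}[Event-level privacy \cite{dwork2006}]
A learner is $\varepsilon$-differentially private if, for every $t$, replacing one vector of a fixed input sequence in $\cX^t$ by another element of $\cX$ multiplies the probability of any event concerning $(I_1,\ldots,I_t)$ by at most $e^\varepsilon$.
\end{definition}

\begin{definition}[Optimism]
Let $S_m=\sum_{t\le m}(\mu-X_t)$.
For $m\ge1$ and $\theta\in[0,1]$, put
\[
  \omega_m(\theta)
  =\min_j\mu_j-\E\min_j\bigl((1-\theta)\mu_j+\theta\hmu_{m,j}\bigr)
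  =\E\max_j\left(\frac{\theta S_{m,j}}{m}-\Delta_j\right),
\]
and write $\omega_m=\omega_m(1/2)$.
\end{definition}

Taking $j=1$ shows that $\omega_m(\theta)\ge0$.
As a function of $\theta$ it is convex and vanishes at $0$, so it is nondecreasing.

For $u\in\R^K$ and $C\subseteq[K]$, write $\osc_C(u)=\max_{j\in C}u_j-\min_{j\in C}u_j$.

\begin{definition}[Hierarchy and entropy]
A \emph{hierarchy} for $\cX$ consists of successively finer partitions $\cC_0,\ldots,\cC_L$ of $[K]$, from $\cC_0=\{[K]\}$ to the partition $\cC_L$ into singletons, and numbers $0<\beta_1\le\cdots\le\beta_L$, such that the seminorm
\[
  \|u\|=\sum_{\ell=1}^L\beta_\ell\max_{C\in\cC_{\ell-1}}\osc_C(u)
\]
satisfies $\|x\|\le1$ for all $x\in\cX$.
The cells of $\cC_\ell$ contained in $C\in\cC_{\ell-1}$ are the children of $C$.
If every cell of $\cC_{\ell-1}$ has at most $b_\ell$ children, where $b_\ell\ge2$, the \emph{entropy} of the hierarchy is
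\[
  \Gamma=\sum_{\ell=1}^L\frac{\log b_\ell}{\beta_\ell}.
\]
\end{definition}

The \emph{flat} hierarchy, with $L=1$ and $\beta_1=1$, is valid for every $\cX$ and has $\Gamma=\log K$.
Other hierarchies are needed only for Corollary~\ref{cor:lip}.

\section{Algorithm and Main Results}

Fix a hierarchy.
For $v\in\R^K$, define recursively $\Phi_{\{j\}}(v)=v_j$ on $\cC_L$ and
\[
  \Phi_C(v)=\frac1{\beta_\ell}\log\sum_{C'\text{ child of }C}\exp\bigl(\beta_\ell\Phi_{C'}(v)\bigr),
  \qquad C\in\cC_{\ell-1}.
\]
Let $\Phi$ be the function at the root.
Let $\pi(v)$ be the law of the action reached by starting at the root and moving from $C\in\cC_{\ell-1}$ to its child $C'$ with probability $\exp(\beta_\ell(\Phi_{C'}(v)-\Phi_C(v)))$.
For the flat hierarchy, $\pi_j(v)=e^{v_j}/\sum_ie^{v_i}$.

Given $\varepsilon>0$, put
\[
  \eta=\min\{\varepsilon/2,\,1/128\}.
\]
The \emph{dyadic softmax leader} plays a single action $A_r$ during the block $B_r=\{2^r,\ldots,2^{r+1}-1\}$.
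It draws $A_0$ uniformly.
When block $B_r$ ends, it uses fresh randomness to draw
\[
  A_{r+1}\sim\pi\Bigl(-\eta\sum_{t\in B_r}X_t\Bigr).
\]
With the flat hierarchy, the algorithm uses no information about $\cX$.

Our first theorem concerns a single decision and involves no privacy.
We made no effort to reduce the constants in this paper.

\begin{theorem}[Every leader is minimax optimal up to entropy]\label{thm:leader}
For every problem $\cX$, every hierarchy for $\cX$, every law $P$ on $\cX$ and every $n\ge1$,
\[
  \E\max_j\bigl(\Delta_j-2\hD_{n,j}\bigr)
  \le
  3\cdot10^5\,R_n+450\,\frac{\Gamma}{n}.
\]
Consequently, every data-dependent action $A$ satisfies
\[
  \E[\Delta_A]\le2\,\E[\hD_{n,A}]+3\cdot10^5\,R_n+450\,\frac{\log K}{n}.
\]
\end{theorem}

Call $\phi:[1,\infty)\to(0,\infty)$ \emph{regular} if it is nondecreasing and $u\mapsto\log\phi(2^u)$ is concave.
Every function $aT^b\log^c(eT)$ with $a>0$ and $b,c\ge0$ is regular.
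Let $\cD=\{1,2,4,8,\ldots\}$.

\begin{theorem}[Private regret on every problem]\label{thm:regret}
For every problem $\cX$ and every hierarchy for $\cX$, the dyadic softmax leader is $\varepsilon$-differentially private.
For every law $P$ on $\cX$ and every $T\ge1$,
\begin{equation}\label{eq:instance}
  \Reg_T\le64\sum_{N\in\cD,\;N\le T/64}N\omega_N+21\,\frac\Gamma\eta .
\end{equation}
Furthermore:
\begin{enumerate}[label=(\alph*),nosep]
\item For $T\ge3$, $\ \Reg_T\le600\,V_T\log\log T+21\,\Gamma/\eta$.
\item If $\phi$ is regular and $V_t\le\phi(t)$ for all $t$, then $\Reg_T\le2500\,\phi(T)+21\,\Gamma/\eta$.
\item If $V_t\le\sqrt{Dt}$ for all $t$, with $D\ge1$, and $\dmin>0$, then
$\Reg_T\le2\cdot10^5\,D/\dmin+21\,\Gamma/\eta$.
\end{enumerate}
\end{theorem}

Both theorems reach the minimax values through the next one, in which the number of actions plays no role.

\begin{theorem}[Optimism is a lower bound]\label{thm:lower}
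Let $P$ be a law on $\cX$, let $N\ge1$ be an integer, and put $\bar\omega_N=\max\{\omega_N,\ \omega_{2N}(3/4)\}$.
Then
\begin{align}
  N\bar\omega_N\log\left(1+\frac TN\right)&\le6\,V_T
  &&\text{for every }T\ge1,\label{eq:lowerV}\\
  \bar\omega_N&\le3\cdot10^5\,R_n
  &&\text{for every }1\le n<32(N+1).\label{eq:lowerR}
\end{align}
\end{theorem}

\begin{corollary}[Lipschitz losses]\label{cor:lip}
Let $\cA$ be a subset of the unit ball of a norm on $\R^d$, and let $\cL$ be any family of $1$-Lipschitz functions from $\cA$ to $[0,1]$.
Define the gaps, $R_n$ and $V_T$ as above, with actions in $\cA$ and losses drawn from $\cL$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every law on $\cL$,
$\ \E\sup_{a\in\cA}(\Delta_a-2\hD_{n,a})\le3\cdot10^5\,R_n+25000\,d/n$.
\item If $\phi$ is regular and $V_t\le\phi(t)$ for all $t$, then for each $T$ some $\varepsilon$-differentially private learner has $\Reg_T\le2500\,\phi(T)+1200\,d/\eta$ under every law on $\cL$.
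\end{enumerate}
\end{corollary}

\begin{remark}[Relation to \cite{cc2026}]
For $\cX=[0,1]^K$, Hedge \cite{freund1997} gives $V_t\le\sqrt{Dt}$ with $D=O(\log K)$.
Theorem~\ref{thm:regret}(c) then yields \eqref{eq:source}, with a larger constant.
For the flat hierarchy, our algorithm is that of \cite{cc2026} with a smaller cap on $\eta$ and with the whole block in place of a random prefix.
So the prefix is not needed for the optimal rate.
\end{remark}

\begin{remark}[Relation to \cite{cly2024}]
For convex $1$-Lipschitz losses on the Euclidean unit ball, $R_n=O(1/\sqrt n)$ \cite{ssss2010}.
By Corollary~\ref{cor:lip}(i) and Markov's inequality, $O(d/\alpha+1/\alpha^2)$ samples ensure that, with probability $3/4$, every $\alpha$-approximate empirical minimizer has excess loss at most $3\alpha$.
This removes the logarithm in \cite{cly2024} and matches the lower bound of \cite{feldman2016}.
Convexity is used only to evaluate $R_n$.
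\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

Write $\Gam(s)$ for the gamma law with shape $s$ and rate $1$.
We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item\label{f:dir}
Let $P$ have finite support $\cS$, and let $G_x\sim\Gam(NP(x))$, $x\in\cS$, be independent.
Then $\Lambda=\sum_xG_x\sim\Gam(N)$ is independent of $Q=G/\Lambda$, which has the Dirichlet law with parameter $NP$.
Given $t$ samples from $Q$ with count vector $Z$, the conditional mean of $Q$ is $(NP+Z)/(N+t)$ \cite{ferguson1973}.
\item\label{f:stick}
This $Q$ has the law of $\sum_{k\ge1}w_k\delta_{X_k}$, where the $X_k$ are i.i.d.\ with law $P$, and $(w_k)$ is an independent random probability vector with $\E\sum_{k>m}w_k=(N/(N+1))^m$ \cite{sethuraman1994}.
\item\label{f:levy}
For $\kappa,s>0$, the sum of the points of a Poisson process on $(0,\infty)$ with intensity $se^{-y/\kappa}\,dy/y$ is distributed as $\kappa$ times a $\Gam(s)$ variable \cite{kingman1993}.
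\item\label{f:mcd}
If a function $U$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\Pb(U\ge\E U+u)\le\exp(-2u^2/(nc^2))$ for $u\ge0$ \cite{mcdiarmid1989}.
\end{enumerate}

Since $1/\beta_1\le\Gamma/\log2$, we also have
\begin{equation}\label{eq:osc}
  \osc_{[K]}(u)\le\tfrac32\,\Gamma\,\|u\|.
\end{equation}
By convexity $\|\mu\|\le1$, and therefore $\|\mu-X_t\|\le2$.

\begin{lemma}[The softmax potential]\label{lem:potential}
Let $H_v(w)=w^\top\nabla^2\Phi(v)\,w$.
For all $u,v,w\in\R^K$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Phi$ is nondecreasing in each coordinate, $\Phi(v+c\mathbf1)=\Phi(v)+c$, and $\max_jv_j\le\Phi(v)\le\max_jv_j+\Gamma$;
\item $\nabla\Phi=\pi$, and $\pi_j(v+u)\le e^{\|u\|}\pi_j(v)$ for all $j$;
\item $\Phi$ is convex, and $e^{-\|u\|}H_v(w)\le H_{v+u}(w)\le e^{\|u\|}H_v(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and the translation rule hold for every $\Phi_C$, by induction from the leaves.
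For $C\in\cC_{\ell-1}$, the value $\Phi_C$ exceeds the largest value among the children of $C$ by an amount in $[0,\log b_\ell/\beta_\ell]$.
This gives (i).

Let $C'$ be a child of $C\in\cC_{\ell-1}$.
By monotonicity and translation, both $\Phi_C(v+u)-\Phi_C(v)$ and $\Phi_{C'}(v+u)-\Phi_{C'}(v)$ lie in $[\min_{j\in C}u_j,\max_{j\in C}u_j]$.
So the probability of moving from $C$ to $C'$ is multiplied by at most $\exp(\beta_\ell\osc_C(u))$.
Multiplying along the path to $j$ gives the inequality in (ii).

Now let $J\sim\pi(v)$, and let dots denote derivatives in the direction $w$.
Differentiating the recursion gives
\[
  \dot\Phi_C=\E_{C'}\bigl[\dot\Phi_{C'}\bigr],
  \qquad
  \ddot\Phi_C=\E_{C'}\bigl[\ddot\Phi_{C'}\bigr]+\beta_\ell\operatorname{Var}_{C'}\bigl(\dot\Phi_{C'}\bigr),
\]
where $C'$ is the random child of $C\in\cC_{\ell-1}$.
The first identity yields $\dot\Phi_C=\E[w_J\mid J\in C]$, so $\nabla\Phi=\pi$.

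Let $W_\ell$ be the conditional mean of $w_J$ given the cell of $\cC_\ell$ containing $J$, and let $a_\ell=\E(w_J-W_\ell)^2$.
Then $a_L=0$ and $\E(W_\ell-W_{\ell-1})^2=a_{\ell-1}-a_\ell$.
With $\beta_0=0$, the second identity and summation by parts give
\[
  H_v(w)=\sum_{\ell=1}^L\beta_\ell\,\E(W_\ell-W_{\ell-1})^2
  =\sum_{\ell=1}^L(\beta_\ell-\beta_{\ell-1})\,a_{\ell-1}.
\]
The coefficients are nonnegative, so $\Phi$ is convex.
Finally, $a_\ell=\min_g\sum_j\pi_j(v)(w_j-g_j)^2$, where $g$ ranges over the vectors that are constant on each cell of $\cC_\ell$.
By (ii), replacing $v$ by $v+u$ multiplies $a_\ell$ by a factor between $e^{-\|u\|}$ and $e^{\|u\|}$.
This proves (iii).
\end{proof}

\subsection{Privacy}

\begin{proposition}\label{prop:privacy}
The dyadic softmax leader is $\varepsilon$-differentially private.
\end{proposition}

\begin{proof}
We argue as in \cite{cc2026}.
On a fixed input, the block actions $A_0,A_1,\ldots$ are independent, and they determine the played actions.
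Replacing a vector $x$ in block $B_r$ by $x'$ affects only the law of $A_{r+1}$.
By Lemma~\ref{lem:potential}(ii), it multiplies each probability under that law by at most $e^{\eta\|x-x'\|}\le e^{2\eta}\le e^\varepsilon$.
\end{proof}

\subsection{A comparison inequality without remainder}

\begin{lemma}[Fewer and larger steps]\label{lem:compare}
For $0<\gamma\le1/128$, $N\ge1$ and $v\in\R^K$,
\[
  \E\,\Phi(v+\gamma S_{32N})\le\E\,\Phi(v+8\gamma S_N).
\]
\end{lemma}

\begin{proof}
Let $u$ be a bounded centered random vector with $\|u\|\le c$.
Taylor's formula gives
\[
  \E\,\Phi(v+u)-\Phi(v)=\E\int_0^1(1-s)H_{v+su}(u)\,ds .
\]
By Lemma~\ref{lem:potential}(iii), this lies between $\frac12e^{-c}\,\E H_v(u)$ and $\frac12e^{c}\,\E H_v(u)$.

Put $\sigma^2=\E H_v(S_1)$.
Since $H_v$ is a quadratic form and the increments of $S$ are independent and centered, $\E H_v(S_{32})=32\sigma^2$.
Also $\|\gamma S_{32}\|\le1/2$ and $\|8\gamma S_1\|\le1/8$.
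Hence
\[
  \E\,\Phi(v+\gamma S_{32})-\Phi(v)
  \le16\,e^{1/2}\gamma^2\sigma^2
  \le32\,e^{-1/8}\gamma^2\sigma^2
  \le\E\,\Phi(v+8\gamma S_1)-\Phi(v),
\]
because $e^{5/8}\le2$.
This is the case $N=1$, for every $v$.

In general, $\gamma S_{32N}$ is a sum of $N$ independent copies of $\gamma S_{32}$.
Replace them one at a time by independent copies of $8\gamma S_1$.
At each step, condition on the other summands and apply the case $N=1$.
\end{proof}

\subsection{From leaders to optimism}

Let $\Delta=(\Delta_1,\ldots,\Delta_K)$ and $Y_m=S_m-2m\Delta$, so that $\E\max_jY_{m,j}=2m\omega_m$.
Lemma~\ref{lem:compare} with $v=-16\gamma N\Delta$ reads
\begin{equation}\label{eq:compare}
  \E\,\Phi\bigl(\gamma(S_{32N}-16N\Delta)\bigr)\le\E\,\Phi(8\gamma Y_N).
\end{equation}

\begin{lemma}[One decision]\label{lem:batch}
Let $n\ge1$ and $N=\lfloor n/32\rfloor$, with the convention $\omega_0=0$.
Then
\[
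  \E\max_j\bigl(\Delta_j-2\hD_{n,j}\bigr)\le\omega_N+450\,\frac\Gamma n .
\]
\end{lemma}

\begin{proof}
We have $\hD_{n,j}\ge\hmu_{n,j}-\hmu_{n,1}=\Delta_j-(S_{n,j}-S_{n,1})/n$ and $\E S_{n,1}=0$.
Therefore
\[
\begin{aligned}
  \frac n2\,\E\max_j\bigl(\Delta_j-2\hD_{n,j}\bigr)
  &\le\E\max_j\Bigl(S_{n,j}-\frac n2\Delta_j\Bigr)\\
  &\le\E\max_j\bigl(S_{32N,j}-16N\Delta_j\bigr)+31\,\E\max_jS_{1,j}.
\end{aligned}
\]
The first term is zero if $N=0$.
Otherwise, Lemma~\ref{lem:potential}(i) and \eqref{eq:compare} with $\gamma=1/128$ bound it by
\[
  \gamma^{-1}\E\,\Phi(8\gamma Y_N)\le16N\omega_N+128\,\Gamma .
\]
By \eqref{eq:osc}, $\E\max_jS_{1,j}=\E\max_j(S_{1,j}-S_{1,1})\le3\Gamma$.
Multiplying by $2/n$ gives the claim, since $2(128+93)\le450$.
\end{proof}

Summing Lemma~\ref{lem:batch} over time would charge the entropy once per dyadic block.
The next lemma avoids this.

\begin{lemma}[Telescoping across scales]\label{lem:telescope}
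The dyadic softmax leader satisfies \eqref{eq:instance}.
\end{lemma}

\begin{proof}
Let $\widetilde Y_m=Y_m-(\max_jY_{m,j})\mathbf1$, a vector with nonpositive coordinates, and define
\[
  h_m=\E\,\Phi\bigl(\eta\widetilde Y_m\bigr)\in[0,\Gamma].
\]
Fix $r\ge5$ and write $m=2^r=32N$.
Adding a constant to all coordinates does not change $\pi$, so
$\E[\Delta_{A_{r+1}}]=\E\langle\pi(\eta(S_m-m\Delta)),\Delta\rangle$.
Since $\Phi$ is convex with gradient $\pi$,
\begin{equation}\label{eq:convex}
  16\eta N\,\E[\Delta_{A_{r+1}}]
  \le
  \E\,\Phi\bigl(\eta(S_m-16N\Delta)\bigr)-\E\,\Phi\bigl(\eta(S_m-m\Delta)\bigr).
\end{equation}
By \eqref{eq:compare} and Lemma~\ref{lem:potential}(i), the first expectation on the right is at most
\[
  \E\,\Phi(8\eta Y_N)
  =16\eta N\omega_N+\E\,\Phi\bigl(8\eta\widetilde Y_N\bigr)
  \le16\eta N\omega_N+h_N .
\]
By monotonicity, the second expectation is at least
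\[
  \E\,\Phi(\eta Y_m)=2\eta m\omega_m+h_m\ge h_{32N}.
\]
Block $B_{r+1}$ has $64N$ rounds.
By \eqref{eq:convex}, its contribution to the regret is at most
\[
  64N\omega_N+\frac4\eta\,(h_N-h_{32N}).
\]
This also holds if the horizon cuts the block, because gaps are nonnegative.

The block meets $\{1,\ldots,T\}$ exactly when $64N\le T$.
In the sum of $h_N-h_{32N}$ over these $N\in\cD$, all but at most five of the positive terms cancel, so the sum is at most $5\Gamma$.
The blocks $B_0,\ldots,B_5$ contain $63$ rounds.
By \eqref{eq:osc}, they contribute at most $63\cdot\frac32\Gamma\le\Gamma/\eta$.
Adding all contributions gives \eqref{eq:instance}.
\end{proof}

\subsection{From optimism to the minimax values}

The following lemma says that the posterior mean of a gamma variable, given a Poisson observation, is less dispersed than a contracted copy of the variable.
The contraction factor does not depend on the shape, which may be arbitrarily small.

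\begin{lemma}[Gamma--Poisson coupling]\label{lem:coupling}
Let $s>0$ and $\tau\ge1$, and put $\rho=1/(1+\tau)$, $q=1-\rho$ and $\kappa=q^{1/3}$.
Let $G\sim\Gam(s)$ and, given $G$, let $Z$ be Poisson with mean $\tau G$.
There is a pair $(Z',G')$, with $Z'$ distributed as $Z$ and $G'\sim\Gam(s)$, such that
\[
  \rho\,(s+Z')=\E\bigl[\kappa G'+(1-\kappa)s\mid Z'\bigr].
\]
\end{lemma}

\begin{proof}
The generating function of $Z$ is
\[
  \E z^Z=\left(\frac{\rho}{1-qz}\right)^{s}=\exp\Bigl(s\sum_{k\ge1}\frac{q^k}{k}(z^k-1)\Bigr).
\]
So we may take $Z'=\sum_{k\ge1}k\nu_k$, with independent Poisson variables $\nu_k$ of means $sq^k/k$.

Let $\lambda=-\log q\le\log2$, and define the adjacent intervals
\[
  J_k=\bigl[\kappa\lambda(k-\tfrac13),\ \kappa\lambda(k+\tfrac23)\bigr),\qquad k\ge1 .
\]
Since $\kappa=q^{1/3}$,
\begin{equation}\label{eq:moment}
  \int_{J_k}e^{-y/\kappa}\,dy=\kappa\bigl(q^{k-1/3}-q^{k+2/3}\bigr)=\rho q^k .
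\end{equation}
The substitution $y=\kappa\lambda(k+u)$ gives
\begin{equation}\label{eq:mass}
  \int_{J_k}\frac{e^{-y/\kappa}}{y}\,dy=c_k\,\frac{q^k}{k},
  \qquad\text{where}\quad
  c_k=\int_{-1/3}^{2/3}\frac{e^{-\lambda u}}{1+u/k}\,du .
\end{equation}
We claim that $c_k\le1$.
For $u>-1$ we have $e^{-\lambda u}\le(1+u)^{-\lambda}$ and $1+u/k\ge(1+u)^{1/k}$.
Put $a=\lambda+1/k\le2$.
Jensen's inequality on an interval of length one gives
\[
  c_k\le\int_{-1/3}^{2/3}(1+u)^{-a}\,du
  \le\left(\int_{-1/3}^{2/3}(1+u)^{-2}\,du\right)^{a/2}
  =\left(\frac9{10}\right)^{a/2}\le1 .
\]

For each $k$, perform $\nu_k$ independent trials.
Each trial, with probability $c_k$, places a point in $J_k$ with density proportional to $e^{-y/\kappa}/y$.
On the remaining interval $(0,\frac23\kappa\lambda)$, add an independent Poisson process with intensity $se^{-y/\kappa}\,dy/y$.
By \eqref{eq:mass} and Poisson thinning, all these points form a Poisson process with that intensity on $(0,\infty)$.
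By \ref{f:levy}, their sum equals $\kappa G'$ with $G'\sim\Gam(s)$.

By \eqref{eq:moment} and \eqref{eq:mass}, a trial of index $k$ contributes in expectation
\[
  c_k\cdot\frac{\rho q^k}{c_kq^k/k}=\rho k .
\]
Hence $\E[\kappa G'\mid Z']$ equals $\rho Z'$ plus a constant.
The two sides of the claimed identity thus differ by a constant.
Since $\E Z'=\tau s$, both have mean $s$, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rounding each loss vector to a finite $\zeta$-net of $\cX$ in the maximum norm changes $\bar\omega_N$ by at most $2\zeta$.
We may therefore assume that $P$ has finite support $\cS\subseteq\cX$.
Recall that action $1$ is optimal for $P$.
For $w\in[0,\infty)^{\cS}$, define
\[
  f(w)=\max_j\sum_{x\in\cS}w_x\,(x_1-x_j).
\]
This function is convex, nonnegative and positively homogeneous, and $f(P)=0$.

\paragraph{The prior.}
Draw $G$, $\Lambda$ and $Q$ as in \ref{f:dir}, and give the learner i.i.d.\ samples from $Q$.
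Let $\bar Q_t$ be the conditional mean of $Q$ given the first $t$ samples.
The best response to these samples is an optimal action for $\bar Q_t$, and its expected gap under $Q$ is
\[
  e_t=\E f(Q)-\E f(\bar Q_t).
\]
Since $(\bar Q_t)$ is a martingale, $e_t$ is nonincreasing, and $e_0=\E f(Q)$.
A supremum over laws is at least an average, so
\begin{equation}\label{eq:bayes}
  R_n\ge e_n,
  \qquad
  V_T\ge\sum_{t=0}^{T-1}e_t .
\end{equation}

\paragraph{The initial error dominates the optimism.}
In the representation \ref{f:stick}, permuting the first $m$ weights uniformly at random does not change the law of $Q$.
After this permutation, the conditional mean of $Q$ given $X_1,\ldots,X_m$ is
\[
  (1-\theta_m)P+\frac{\theta_m}{m}\sum_{k\le m}\delta_{X_k},
  \qquad
  \theta_m=1-\left(\frac N{N+1}\right)^m .
\]
The expected value of $f$ at this measure is $\omega_m(\theta_m)$.
Jensen's inequality gives $e_0\ge\omega_m(\theta_m)$.
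Since $\theta_N\ge1/2$ and $\theta_{2N}\ge3/4$,
\begin{equation}\label{eq:e0}
  e_0\ge\bar\omega_N .
\end{equation}

\paragraph{The error decays slowly.}
Let $\Pi$ be an independent Poisson counting process of unit rate.
For $\tau>0$, put $M_\tau=\Pi(\tau\Lambda)$ and $\rho=1/(1+\tau)$.
Let $Z$ be the count vector of the first $M_\tau$ samples from $Q$.
Given $G$, the counts $Z_x$ are independent Poisson variables with means $\tau G_x$.
In particular, the pairs $(G_x,Z_x)$ are independent across $x$.

By \ref{f:dir} and gamma--Poisson conjugacy,
\[
  \rho\,(NP+Z)=\rho\,(N+M_\tau)\,\bar Q_{M_\tau}=\E[\Lambda\mid M_\tau]\,\bar Q_{M_\tau}.
\]
The pair $(\Lambda,M_\tau)$ is independent of $Q$ and of the samples.
By homogeneity of $f$,
\[
  \E f\bigl(\rho(NP+Z)\bigr)=\E\bigl[\Lambda\,(e_0-e_{M_\tau})\bigr]=Ne_0-\E[\Lambda e_{M_\tau}].
\]
For $\tau\ge1$, apply Lemma~\ref{lem:coupling} independently in each coordinate, with $s=NP(x)$.
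This gives a vector $G'$ distributed as $G$.
Jensen's inequality, convexity and $f(P)=0$ yield
\[
  \E f\bigl(\rho(NP+Z)\bigr)\le\E f\bigl(\kappa G'+(1-\kappa)NP\bigr)\le\kappa\,\E f(G')=\kappa Ne_0 .
\]
Since $1-\kappa=1-(1-\rho)^{1/3}\ge\rho/3$, we conclude that
\begin{equation}\label{eq:decay}
  \E[\Lambda e_{M_\tau}]\ge\frac{Ne_0}{3(1+\tau)}\qquad\text{for }\tau\ge1 .
\end{equation}
The left side is nonincreasing in $\tau$, so it is at least $Ne_0/(6(1+\tau))$ for every $\tau>0$.

\paragraph{The regret bound.}
Put $M=M_{T/N}$, so that $\E M=T$.
Using $\int_0^a\Pb(\Pi(u)=t)\,du=\Pb(\Pi(a)>t)$, we get
\[
  \frac{Ne_0}{6}\log\left(1+\frac TN\right)
  \le\int_0^{T/N}\E[\Lambda e_{M_\tau}]\,d\tau
  =\E\int_0^{\Lambda T/N}e_{\Pi(u)}\,du
  =\E\sum_{t<M}e_t .
\]
Since $e_t$ is nonincreasing, $\sum_{t<m}e_t\le\sum_{t<T}e_t+(m-T)e_T$ for every $m\ge0$.
So the right side is at most $\sum_{t<T}e_t$.
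Together with \eqref{eq:bayes} and \eqref{eq:e0}, this proves \eqref{eq:lowerV}.

\paragraph{The risk bound.}
Integrating against the gamma density gives
\[
  \E\bigl[\Lambda\,\mathbb I\{M_\tau=m\}\bigr]=N\binom{m+N}{N}\rho^{N+1}(1-\rho)^m .
\]
Choose $\tau$ so that $\rho=1/48600$, and let $n<32(N+1)$.
Summing over $m<n$ and using $\binom ab\le(ea/b)^b$ and $33e<90$, we obtain
\[
  \frac1N\,\E\bigl[\Lambda\,\mathbb I\{M_\tau<n\}\bigr]
  \le\binom{n+N}{N+1}\rho^{N+1}\le(90\rho)^{N+1}\le(90\rho)^2 .
\]
Now $e_{M_\tau}\le e_n+e_0\,\mathbb I\{M_\tau<n\}$, so \eqref{eq:decay} gives
\[
  e_n\ge e_0\left(\frac\rho3-8100\rho^2\right)=\frac{e_0}{291600}.
\]
Together with \eqref{eq:bayes} and \eqref{eq:e0}, this proves \eqref{eq:lowerR}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:leader}]
Apply Lemma~\ref{lem:batch}.
If $N=\lfloor n/32\rfloor\ge1$, bound $\omega_N$ by \eqref{eq:lowerR}.
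The second statement follows by taking the flat hierarchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Privacy is Proposition~\ref{prop:privacy}, and \eqref{eq:instance} is Lemma~\ref{lem:telescope}.
It remains to bound
\[
  \Sigma=\sum_{N\in\cD,\;N\le T/64}N\omega_N .
\]
We may assume $T\ge64$, since otherwise $\Sigma=0$.

\paragraph{Part (a).}
Let $I=\lfloor\log_2T\rfloor$.
For $N=2^i$ with $0\le i\le I-6$, inequality \eqref{eq:lowerV} gives $N\omega_N\le6V_T/((I-i)\log2)$.
Hence
\[
  64\,\Sigma\le\frac{384\,V_T}{\log2}\sum_{k=6}^I\frac1k
  \le600\,V_T\log\frac I5\le600\,V_T\log\log T .
\]

\paragraph{Part (b).}
Fix $N\in\cD$ and let $\delta=\log(\phi(2N)/\phi(N))\ge0$.
For every integer $k\ge1$, regularity gives $\phi(2^kN)\le\phi(2N)e^{(k-1)\delta}$.
Applying \eqref{eq:lowerV} at horizon $2^kN$ yields
\[
  N\omega_N\le\frac{6\,\phi(2N)\,e^{(k-1)\delta}}{k\log2}.
\]
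Take $k=\lceil1/\delta\rceil$ if $\delta>0$, and let $k\to\infty$ if $\delta=0$.
Since $1-e^{-\delta}\ge(1-e^{-1})\min\{\delta,1\}$, we get
\[
  N\omega_N\le\frac{6e}{\log2}\,\phi(2N)\min\{\delta,1\}\le38\bigl(\phi(2N)-\phi(N)\bigr).
\]
Summing over $N$ gives $64\,\Sigma\le2432\,\phi(T)$.

\paragraph{Part (c).}
Inequality \eqref{eq:lowerV} at horizon $N$ gives $\bar\omega_N\le9\sqrt{D/N}$.
Put $N_0=1296D/\dmin^2$.
Summing a geometric series,
\[
  \sum_{n\in\cD,\;n<2N_0}n\omega_n\le\frac{9\sqrt{2DN_0}}{1-2^{-1/2}}\le1570\,\frac D{\dmin}.
\]
Now let $n=2N\in\cD$ with $N\ge N_0$, and define
\[
  U=\max_j\left(\frac{3(S_{n,j}-S_{n,1})}{4n}-\Delta_j\right).
\]
Then $\E U=\omega_{2N}(3/4)\le\bar\omega_N\le\dmin/4$.
For $j\ne1$,
\[
  \frac{S_{n,j}-S_{n,1}}{2n}-\Delta_j\le\frac23U-\frac13\dmin ,
\]
and the left side is zero for $j=1$.
Hence $\omega_n\le\frac23\E(U-\dmin/2)_+$.
Changing one loss vector changes $U$ by at most $3/(2n)$, so \ref{f:mcd} gives $\Pb(U\ge\E U+u)\le e^{-Nu^2}$.
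Therefore
\[
  n\omega_n\le\frac{4N}3\int_{\dmin/4}^\infty e^{-Nu^2}\,du\le\frac8{3\dmin}\,e^{-N\dmin^2/16}.
\]
The exponent $N\dmin^2/16$ is at least $81$ and doubles with $n$, so these terms sum to at most $1/\dmin$.
Since $D\ge1$, we conclude that $64\,\Sigma\le2\cdot10^5D/\dmin$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Assume that $\cA$ has at least two points, as otherwise there is nothing to prove.
By the volume bound for covering numbers, a set of diameter at most $\delta$ in a $d$-dimensional normed space can be partitioned into at most $9^d$ sets of diameter at most $\delta/2$.
Iterating gives successively finer partitions of $\cA$ whose cells at level $\ell$ have diameter at most $2^{1-\ell}$.

Stop at a large level $L$, put $\zeta=2^{1-L}$, and choose one representative in each cell of that level.
Let $\cX_L$ be the finite-action problem obtained by restricting the functions in $\cL$ to the representatives.
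Use the induced partitions, with $b_\ell=9^d$ and $\beta_\ell=2^{\ell/2}/10$.
For $x\in\cX_L$,
\[
  \|x\|\le\sum_{\ell\ge1}\beta_\ell\,2^{2-\ell}\le1,
  \qquad\text{and}\qquad
  \Gamma\le10\,d\log9\sum_{\ell\ge1}2^{-\ell/2}\le54\,d .
\]
So this is a hierarchy whose entropy is bounded independently of $L$.

Any procedure for $(\cA,\cL)$ can be run on $\cX_L$: extend each observed vector to a fixed function in $\cL$, and round each action to its representative.
Thus the minimax values of $\cX_L$ are at most $R_n+\zeta$ and $V_t+\zeta t$.

Passing from $\cA$ to the representatives decreases $\sup_a(\Delta_a-2\hD_{n,a})$ by at most $4\zeta$.
Applying Theorem~\ref{thm:leader} to $\cX_L$ and letting $L\to\infty$ proves (i).

For (ii), let $\omega_N^*$ be the limit superior, as $L\to\infty$, of the supremum of $\omega_N$ over all laws on $\cX_L$.
By \eqref{eq:lowerV}, $N\omega_N^*\log(1+t/N)\le6\phi(t)$ for all $t$.
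The proof of part (b) uses only this inequality, so $64\sum_{N\in\cD,\,N\le T/64}N\omega_N^*\le2432\,\phi(T)$.
This sum has finitely many terms.
For $L$ large enough, \eqref{eq:instance} therefore shows that the dyadic softmax leader on $\cX_L$ has regret at most $2450\,\phi(T)+1134\,d/\eta+\zeta T$ against $\cA$.
Taking $L$ so large that also $\zeta T\le50\,\phi(T)$ proves (ii).
\end{proof}

\section{Why the Entropy Leaves the Statistical Term}

The usual analysis of a softmax leader bounds its noise from above, by a variance term or by a union bound over actions.
In both cases the noise ends up multiplied by the entropy, which produces $\sqrt{T\log K}$ or $\log K/\dmin$.

We never estimate the noise in terms of the number of actions.
Lemma~\ref{lem:compare} says that if sampling noise can make a bad action look competitive after $32N$ samples, then after $N$ samples it makes some action look strictly better than the true optimum.
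Theorem~\ref{thm:lower} says that nature can turn this apparent advantage into a real one, by reweighting the loss vectors in a way that no learner detects quickly.
So the noise that misleads the leader also makes the problem hard for every other learner.
The entropy enters only when the maximum is replaced by the softmax.

The additive terms cannot be dropped.
Take $\cX=\{x\in\{0,1\}^K:x_1=0\}$, for which $R_n=0$, and let the other coordinates be independent Bernoulli variables with mean $p=1-K^{-1/n}$.
Each suboptimal action has zero empirical loss with probability $1/K$, so with probability at least $1/2$ one of them is a leader.
Its gap is $p\ge\frac12\min\{1,\log K/n\}$.
Thus the term $\log K/n$ in Theorem~\ref{thm:leader} is necessary.
The term $\log K/\varepsilon$ in Theorem~\ref{thm:regret} is necessary for $\cX=[0,1]^K$ by \cite{hu2021}, although it can be loose for other problems.

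\section{Conclusion}

In every stochastic decision problem with bounded losses, following the leader attains the minimax risk up to a universal factor and an additive entropy term.
Its softmax version inherits every regular non-private regret guarantee, and pays the entropy once, divided by the privacy parameter.
The lower bound uses two features of the model: nature may choose any law on $\cX$, and the learner is compared with the best action available to it.
We do not know whether the factor $\log\log T$ in Theorem~\ref{thm:regret}(a) can be avoided by some private algorithm when the minimax regret grows irregularly.

\end{document}
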